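\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\scr}[1]{{\mathcal #1}}
\newcommand{\dd}{{\,\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\title{Subdiffusion of the parameter chain\\ for incompletely observed diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

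\begin{abstract}
The sampler of Van der Meulen and Schauer for incompletely observed diffusions
updates the path on overlapping blocks, and updates the parameter given the latent
end points of the blocks. We ask how fast a parameter in the diffusion coefficient
then moves. We consider a scalar parameter identified by the quadratic variation of
a multivariate, uniformly elliptic diffusion with smooth bounded coefficients,
observed $n$ times on a fixed interval with noise of a fixed regular law. In
stationarity, and on average over data from the model, the mean squared displacement
after $k$ updates is at most of order $\sqrt{k}/n$, for every implementation by
reversible, non-negative definite steps. For exact updates this order is attained
for $2\le k\le n$. It is attained up to $k=n^2$ if the dispersion of the observed
components involves neither the parameter nor the unobserved components. Exploring
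the posterior therefore takes at least order $n$, respectively $n^2$, updates. For
exact updates we also identify the limit of the normalised chain as $n\to\infty$.
It is a Gaussian sequence that does not depend on the model, and its own scaling
limit is fractional Brownian motion with Hurst index $1/4$.

\medskip\noindent
\emph{Keywords:} data augmentation; filtered bridge; fractional Brownian motion;
innovation scheme; partially observed diffusion; pre-averaging; Van Trees inequality

\smallskip\noindent
\emph{MSC:} primary 62M05, 65C05; secondary 60J60, 60G22, 62F15
\end{abstract}

\section{Introduction}

We study the speed of a data-augmentation algorithm for diffusions that are observed
incompletely and with error. Let $X$ be the $\RR^d$-valued solution of
\begin{equation}\label{eq:sde}
\dd X_t=b(\theta,X_t)\dd t+\sigma(\theta,X_t)\dd W_t,\qquad X_0=x_0,\quad t\in[0,1],
\end{equation}
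where $W$ is a $d$-dimensional Brownian motion, $x_0$ is known and $\theta$ is a
scalar parameter with prior density $\pi_0$. Write $X_i$ for the value of $X$ at time
$i/n$. The data are
\[
\scr D=\{V_1,\ldots,V_n\},\qquad V_i=LX_i+\eta_i,
\]
with $L$ a fixed matrix. The errors $\eta_i$ have density $q$, and
$\theta,W,\eta_1,\ldots,\eta_n$ are independent. A typical example is a stochastic
volatility model in which $L$ selects the price and $\theta$ is the volatility of the
volatility.

\cite{MS} sample from the posterior as follows. First the values $X_i$ with $i$ even
are held fixed; we call them the \emph{anchors}. The filtered bridges between the
anchors are updated, and then $\theta$ is updated given the anchors and the Brownian
innovations that drive the bridges. Next the same is done with the odd $i$ as
anchors. The innovations are used because a continuous path determines the diffusion
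coefficient, so that $\theta$ could not move at all given the path.

For complete observations without error the anchors are data. In the present setting
they are latent, and they hold far more information on $\theta$ than the data do.
They determine $\theta$ up to an error of order $n^{-1/2}$, so one update moves
$\theta$ by that amount. How far has $\theta$ moved after $k$ updates?

It is natural to expect a random walk, with squared displacement of order $k/n$. A
posterior with variance $v_n$ would then be crossed in $nv_n$ updates. We show that
this is wrong. Under assumption \ref{ass:main}, in stationarity and on average over
the data, the chain with exact updates satisfies
\begin{equation}\label{eq:law}
\EE(\theta_k-\theta_0)^2\asymp\frac{\sqrt k}{n},\qquad 2\le k\le n.
\end{equation}
The upper bound holds for all $k$, and for all implementations by reversible,
non-negative definite steps. The number of updates needed is thus at least of order
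$(nv_n)^2$, the square of the random walk prediction. We also prove that $v_n$ is at
least of order $n^{-1/2}$, so this number is always at least of order $n$. For exact
updates, if first $n$ and then the time scale tend to infinity, the normalised chain
converges to fractional Brownian motion with Hurst index $1/4$.

\subsection{Related work}

\cite{RS} found that a parameter in the diffusion coefficient mixes ever more slowly
as more of the path is imputed. In their Brownian example, where all imputed values
are refreshed at once, the slowdown is linear in the number of these values. The
innovation scheme of \cite{CPS} and \cite{GW}, which \cite{MS} formulate in continuous
time for filtered bridges, removes the degeneracy caused by refining the imputation
grid. Our results do not affect that conclusion. They concern an increasing number of
observations.

Convergence rates of single-site and blocked path samplers are known for Gaussian
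models with a fixed diffusion coefficient; see \cite{PS} and \cite{MJPR}. The latter
obtain a relaxation time that is quadratic in the number of anchors for Brownian
bridges, and leave the parameter chain for future work. \cite{ARZ} and \cite{GRW}
analyse data augmentation for drift parameters of diffusions observed without error.
The link between one-step correlations and missing information goes back to
\cite{LWK}, and \cite{Kamatani} studies degeneracy of samplers by large-sample
methods. We are not aware of earlier results on the displacement of a diffusion
parameter under blocking, even for Brownian motion. Hurst index $1/4$ is familiar from
the tagged particle in the one-dimensional exclusion process \citep{PelSeth}.

\subsection{Approach}

The heuristic behind \eqref{eq:law} is short. Local updates spread diffusively along
the time axis, so $k$ of them refresh the path only on windows of about $\sqrt k$
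observations. About $n/\sqrt k$ coarse increments survive, and these determine
$\theta$ with variance $\sqrt k/n$.

To make this rigorous we replace the question on the Markov chain by one on
estimation: how accurate can an estimator based on the even anchors be, if it must
nearly coincide with an estimator based on the odd anchors? We construct a good pair
by pre-averaging, a device from high-frequency statistics \citep{JLMPV}. To show that
no pair is essentially better, we prove a version of the Van Trees inequality
\citep{GL} in which the path is perturbed together with the parameter. The
perturbation is kept small by a damping drift, paid for by integration by parts on
Wiener space. Controls of this kind appear in \cite{HM} and \cite{Ni}.

For the limit theorem we follow all empirical autocovariances of the increments
between anchors. A path update acts on the lag as one step of a lazy random walk, and
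a parameter update refreshes lag zero. The memory of the parameter chain is then
given by the first return time of this walk.

\subsection{Outline of this paper}

Section \ref{sec:updates} contains the assumptions and the class of algorithms. In
section \ref{sec:disp} we prove the bounds on the displacement, and in section
\ref{sec:limit} the limit theorem. Three technical proofs are deferred to section
\ref{sec:proofs}.

\subsection{Notation}

A prime denotes transposition, a dot the derivative with respect to $\theta$, and
$\nabla$ the gradient or Jacobian in a space variable. We put $a=\sigma\sigma'$. The
joint law of parameter, path and data is $\PP$, and $\|\cdot\|$ is the norm of
$L^2(\PP)$. Throughout, $n\ge4$ is even, $r\in\{0,1\}$, and $i\equiv r$ means that $i$
has parity $r$. Positive constants $c,C$ may change from line to line. They depend on
the model, but not on $n$, $k$ or the algorithm.

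\section{Anchored updates}\label{sec:updates}

\begin{ass}\label{ass:main}
The parameter lies in a bounded open interval $\Theta$.
\begin{enumerate}
\item The functions $b$ and $\sigma$ are smooth and bounded, with bounded derivatives
of all orders, and $a$ is uniformly positive definite.
\item There is a symmetric matrix $M$ such that $\tr(M\dot a)\ge1$ on
$\Theta\times\RR^d$.
\item The prior density $\pi_0$ is $C^1$ on $\RR$, is positive exactly on $\Theta$,
and $\int_\Theta\dot\pi_0^2/\pi_0<\infty$.
\item The density $q$ does not depend on $n$. It is positive, bounded and $C^1$, and
$\int|\nabla q|^2/q<\infty$.
\end{enumerate}
\end{ass}

The second condition ensures that the quadratic variation identifies $\theta$. No
transformation to unit diffusion coefficient is required. Assumption \ref{ass:main} is
in force in the rest of the paper.

\begin{defn}
We call $\theta$ \emph{hidden} if $L\sigma(\theta,x)$ is a function of $Lx$ alone. Put
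$k_n=n^2$ if $\theta$ is hidden, and $k_n=n$ otherwise.
\end{defn}

\begin{ex}
Let $d=2$, $L=[1\ \ 0]$ and $\sigma=\operatorname{diag}(\sigma_1(x),\theta)$, with
$\inf\Theta>0$. The second condition holds with $M$ a multiple of
$\operatorname{diag}(0,1)$. If $\sigma_1$ depends on the second coordinate, this is a
stochastic volatility model. If it does not, the unobserved coordinate affects the
observed one only through the drift, and $\theta$ is hidden.
\end{ex}

Let $\scr G_r$ be the $\sigma$-algebra generated by $\scr D$ and the anchors
$(X_i)_{i\equiv r}$.

\begin{defn}
An \emph{anchored update} of parity $r$ is a Markov kernel for $(\theta,X)$, depending
measurably on $\scr D$, that leaves $(X_i)_{i\equiv r}$ unchanged and is reversible and
non-negative definite with respect to the posterior.

The \emph{exact update} draws $\theta$ from its conditional law given $\scr G_r$, and
then the path from its conditional law given $\theta$ and $\scr G_r$. The \emph{exact
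scheme} applies exact updates of parities $0,1,0,1,\ldots$
\end{defn}

An anchored update acts on square integrable functions of $(\theta,X,\scr D)$ as a
self-adjoint operator $T$ with $0\le T\le I$, and it fixes all $\scr G_r$-measurable
functions. For the exact update, $T=\EE[\,\cdot\mid\scr G_r]$.

\begin{ex}
Consider a Metropolis--Hastings step whose target has density $w$ with respect to a
measure $\mu$. Suppose that the proposal $Q$ is reversible and non-negative definite
with respect to $\mu$. Then the step is non-negative definite as well
\citep[cf.][]{RU}. Indeed, rejections contribute a non-negative term to its quadratic
form, and acceptances contribute
\[
\iint f(x)f(y)\min\{w(x),w(y)\}\,\mu(\mathrm dx)Q(x,\mathrm dy)
=\int_0^\infty\langle f\ind_{\{w>s\}},Q(f\ind_{\{w>s\}})\rangle_\mu\dd s\ge0.
\]
This covers the innovation proposals $\sqrt\rho Z+\sqrt{1-\rho}\,W$, $0\le\rho<1$, of
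\cite{MS}, applied independently on all blocks. It also covers Gaussian random walk
and independence proposals for $\theta$ given the innovations. With these proposals,
and acceptance probabilities computed from the full likelihood ratio, a cycle of their
algorithm~1 consists of four anchored updates.
\end{ex}

We always start the chain at the pair $(\theta,X)$ that generated the data. Given
$\scr D$ this pair is a draw from the posterior, so the chain is stationary. The
parameter after $k$ updates is $\theta_k$, and $\theta_0=\theta$. Expectations are taken
over the data as well as the chain.

We need one standard fact on transition densities. For $|\eps|\le1$ let
$\gamma(\eps,\theta,x,\cdot)$ be the density of $\Xi_1$, where
\[
\dd\Xi_t=\eps b(\theta,x+\eps\Xi_t)\dd t+\sigma(\theta,x+\eps\Xi_t)\dd W_t,\qquad\Xi_0=0.
\]
At $\eps=0$ this is the $N(0,a(\theta,x))$-density. The transition density of $X$ over
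time $1/n$ is
\begin{equation}\label{eq:p}
p_\theta(x,y)=n^{d/2}\gamma\big(n^{-1/2},\theta,x,\sqrt n(y-x)\big).
\end{equation}

\begin{lemma}\label{lem:density}
The function $\gamma(\eps,\theta,x,\xi)$ is positive and smooth. For every $p\ge1$,
uniformly in $(\eps,\theta,x)$, the function and each of its partial derivatives are
$O((1+|\xi|)^{-p})$, and each first order partial derivative $\partial\gamma$ satisfies
$\int|\partial\gamma/\gamma|^p\gamma\dd\xi=O(1)$.
\end{lemma}
\begin{proof}
See section \ref{sec:proof-density}.
\end{proof}

\section{Displacement result}\label{sec:disp}

\begin{thm}\label{thm:disp}
Suppose assumption \ref{ass:main} holds.
\begin{enumerate}
\item For every sequence of anchored updates and every $k\ge1$,
\[
\EE(\theta_k-\theta_0)^2\le C\sqrt k/n.
\]
\item For the exact scheme and $2\le k\le k_n$,
\[
\EE(\theta_k-\theta_0)^2\ge c\sqrt k/n.
\]
\end{enumerate}
\end{thm}

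\begin{corr}\label{cor:ess}
The mean posterior variance $v_n=\EE\var(\theta\mid\scr D)$ satisfies
$(nv_n)^2\ge ck_n$. For every sequence of anchored updates and $1\le k\le c(nv_n)^2$,
\[
\EE\Big(\frac1k\sum_{j=1}^k\theta_j-\EE[\theta\mid\scr D]\Big)^2\ge\frac{v_n}{4}.
\]
\end{corr}

Both are proved in the next subsection. So, for small $c$, a run of $cn$ updates
estimates the posterior mean no better than four independent draws. For a hidden
parameter the same is true of $cn^2$ updates. The bound $v_n\ge cn^{-1/2}$ agrees with
the estimation rate $n^{-1/4}$ that \cite{GJ} found for Gaussian diffusions observed
with noise.

\begin{rem}
The proof of the upper bound uses no property of the data. If the two sets of anchors
alternate along a coarser grid with mesh $1/n_0$, the bound becomes $C\sqrt k/n_0$, and
at least $c(n_0v_n)^2$ updates are needed. A bounded number of updates can therefore
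suffice only if each block contains at least of order $\sqrt n$ observations, and of
order $n$ if $\theta$ is hidden. Guided proposals that span many observations are
constructed in \cite{MSM}.
\end{rem}

\begin{rem}
The second part of the theorem shows that the first is sharp. It does not bound the
mixing time of the whole chain from above, since the posterior may for instance be
multimodal.
\end{rem}

\subsection{Proof of theorem \ref{thm:disp}}

Define
\begin{equation}\label{eq:J}
J_n(k)=\inf\big\{\|f-\theta\|^2+k\|f-\tilde f\|^2\big\}.
\end{equation}
The infimum is over $r\in\{0,1\}$ and bounded random variables $f$ and $\tilde f$ that
are measurable with respect to $\scr G_r$ and $\scr G_{1-r}$ respectively.

\begin{lemma}\label{lem:compare}
For every sequence of anchored updates, $\EE(\theta_k-\theta_0)^2\le8J_n(k)$. For the
exact scheme and $k\ge2$, $\EE(\theta_k-\theta_0)^2\ge\frac12J_n(k)$.
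\end{lemma}
\begin{proof}
The first part is a variant of the union bound for products of projections
\citep{Gao}. Let $T_1,\ldots,T_k$ be the updates and
$\scr E_j(g)=\langle g,(I-T_j)g\rangle$. Take $f,\tilde f$ as in \eqref{eq:J}. Since
$T_j$ fixes $f$ or $\tilde f$, we have $\scr E_j(f)\le\|f-\tilde f\|^2$. Put $g_0=f$,
$g_j=T_jg_{j-1}$ and $D=\langle f,f-g_k\rangle$. By stationarity and self-adjointness,
the mean squared change of $f$ over the $k$ updates equals
\begin{equation}\label{eq:2D}
2D=\|f-g_k\|^2+\|f\|^2-\|g_k\|^2.
\end{equation}
As $T_j^2\le T_j$, we have $\scr E_j(g_{j-1})\le\|g_{j-1}\|^2-\|g_j\|^2$, and so
$\sum_j\scr E_j(g_{j-1})\le2D$. By the Cauchy--Schwarz inequality,
\[
D=\sum_{j=1}^k\langle f,(I-T_j)g_{j-1}\rangle\le\sqrt k\,\|f-\tilde f\|\sqrt{2D}.
\]
Hence $\sqrt{2D}\le2\sqrt k\|f-\tilde f\|$. The triangle inequality gives
$\|\theta_k-\theta_0\|\le2\|f-\theta\|+2\sqrt k\|f-\tilde f\|$, which implies the first
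claim.

For the exact scheme put $g_0=\theta$ and $g_j=T_jg_{j-1}$. The $T_j$ are now orthogonal
projections, so \eqref{eq:2D} with $\theta$ in place of $f$ reads
\[
\EE(\theta_k-\theta_0)^2=\|\theta-g_k\|^2+\sum_{j=1}^k\|g_j-g_{j-1}\|^2.
\]
For $j\ge2$, $g_{j+1}$ is the point nearest to $g_j$ in a subspace that contains
$g_{j-1}$. Thus $\|g_{j+1}-g_j\|\le\|g_j-g_{j-1}\|$, and the sum is at least
$(k-1)\|g_{k+1}-g_k\|^2$. Take $f=g_k$ and $\tilde f=g_{k+1}$ in \eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $k\ge1$, $J_n(k)\le C\sqrt k/n$.
\end{lemma}
\begin{proof}
The two estimators are constructed in section \ref{sec:proof-upper}.
\end{proof}

\begin{lemma}\label{lem:lower}
For $1\le k\le k_n$, $J_n(k)\ge c\sqrt k/n$.
\end{lemma}
\begin{proof}
Put $\lambda=n/\sqrt k\in[1,n]$.

\emph{A damped perturbation of the path.} Let $\sigma_l$ denote the $l$-th column of
$\sigma$. With all coefficients evaluated at $(\theta,X_t)$, define
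\[
\dd u_t=-\lambda u_t\dd t+\sum_{l=1}^d(\dot\sigma_l+\nabla\sigma_l\,u_t)\dd W^l_t,\quad u_0=0,
\qquad h_t=\sigma^{-1}(\dot b+\nabla b\,u_t+\lambda u_t).
\]
It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\EE|u_t|^4\le-4\lambda\EE|u_t|^4+C\EE\big[|u_t|^2+|u_t|^4\big]
\le(C-3\lambda)\EE|u_t|^4+C/\lambda.
\]
Therefore
\begin{equation}\label{eq:u}
\sup_{t\le1}\EE|u_t|^4\le C\lambda^{-2},\qquad\EE\int_0^1|h_t|^2\dd t\le C\lambda.
\end{equation}
If $\theta$ is hidden, then $L\dot\sigma_l=0$ and $|L\nabla\sigma_l\,u|\le C|Lu|$, so
$Lu_t=0$ by Gronwall's lemma. We write $u_i$ for the value of $u$ at time $i/n$.

\emph{Integration by parts.} Let $\dot X$ be the derivative of $X$ in $\theta$ for fixed
$W$. The difference $z=\dot X-u$ solves
\[
\dd z_t=(\nabla b\,z_t+\sigma h_t)\dd t+\sum_l\nabla\sigma_l\,z_t\dd W^l_t,\qquad z_0=0.
\]
So $z$ is the Malliavin derivative of $X$ in the adapted direction $h$. For
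$F=F(X_1,\ldots,X_n)$ of class $C_b^1$, the duality between this derivative and the
It\^o integral \citep[section 1.3]{Nualart} yields
\[
\frac{\partial}{\partial\theta}\EE[F\mid\theta]
=\EE\Big[\sum_iu_i'\nabla_iF+F\int_0^1h_t'\dd W_t\Bigm|\theta\Big].
\]
Let $G(\theta,x,v)$ be a bounded function of the parameter, the grid values and the data.
Suppose for now that it is $C^1$ in $(\theta,x)$ with bounded derivatives and has compact
support in $(x,v)$. Apply the last display to $\int G(\theta,x,v)\prod_iq(v_i-Lx_i)\dd v$,
adding the term due to the explicit dependence on $\theta$. The derivative of
$\pi_0(\theta)\EE[G\mid\theta]$ integrates to zero over $\Theta$, so
\begin{equation}\label{eq:ibp}
\EE[\scr AG]=-\EE[GS],\qquad\scr AG=\dot G+\sum_iu_i'\nabla_iG,
\end{equation}
where
\[
S=\frac{\dot\pi_0}{\pi_0}(\theta)+\int_0^1h_t'\dd W_t-\sum_{i=1}^n(Lu_i)'\nabla\log q(\eta_i).
\]
The vectors $\nabla\log q(\eta_i)$ are centred, mutually independent and independent of
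$u$. By \eqref{eq:u} the last sum has variance at most $Cn/\lambda$. It vanishes if
$\theta$ is hidden, and otherwise $k\le n$ gives $n/\lambda\le\lambda$. In both cases
\begin{equation}\label{eq:S}
\|S\|^2\le C\lambda.
\end{equation}
By cutting off in $(x,v)$ and using dominated convergence, \eqref{eq:ibp} extends to
bounded $G$ with locally bounded derivatives and $\EE|\scr AG|<\infty$.

\emph{Smoothing the estimator.} Take $f,\tilde f$ as in \eqref{eq:J} and put
$g=\EE[f\mid\theta,\scr G_{1-r}]$. Then
\begin{equation}\label{eq:fg}
\|g-\theta\|\le\|f-\theta\|,\qquad\|f-g\|\le\|f-\tilde f\|.
\end{equation}
Given $\theta$ and $\scr G_{1-r}$, the $X_i$ with $i\equiv r$, $i\ge1$, are independent,
with densities proportional to
\[
y\mapsto p_\theta(X_{i-1},y)\,p_\theta(y,X_{i+1})\,q(V_i-Ly).
\]
Here and below, terms with index $n+1$ are omitted. By lemma \ref{lem:density}, $g$ is
$C^1$ in $\theta$ and in the anchors, with locally bounded derivatives. Its derivative in
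any fixed direction is the conditional covariance of $f$ with a sum of conditionally
independent terms. These terms are the derivatives of
$\log[p_\theta(X_{i-1},X_i)p_\theta(X_i,X_{i+1})]$ in that direction. The Cauchy--Schwarz
inequality, \eqref{eq:p} and lemma \ref{lem:density} therefore give
\[
|\scr Ag|^2\le\var(f\mid\theta,\scr G_{1-r})\sum_{i\equiv r,\,i\ge1}\Gamma_i
\big(1+n|u_{i-1}|^2+n|u_{i+1}|^2\big),
\]
where the $\Gamma_i$ are conditional second moments of logarithmic derivatives of $\gamma$
and satisfy $\|\Gamma_i\|\le C$. By \eqref{eq:u} the sum has expectation at most
$Cn^2/\lambda=C\lambda k$. Hence $\EE|\scr Ag|\le C\sqrt{\lambda k}\,\|f-g\|$.

Now apply \eqref{eq:ibp} to $G=g-\theta$. With \eqref{eq:S} and \eqref{eq:fg} we obtain
\[
1=\EE[(g-\theta)S]+\EE[\scr Ag]
\le C\sqrt\lambda\,\big(\|f-\theta\|+\sqrt k\,\|f-\tilde f\|\big).
\]
Thus $J_n(k)\ge c/\lambda$.
\end{proof}

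\begin{proof}[Proof of theorem \ref{thm:disp} and corollary \ref{cor:ess}]
The theorem follows from the three lemmas. Taking $f=\tilde f=\EE[\theta\mid\scr D]$ in
\eqref{eq:J} shows that $v_n\ge J_n(k_n)\ge c\sqrt{k_n}/n$. Finally, the root mean squared
error in the corollary is at least
\[
\|\theta_0-\EE[\theta\mid\scr D]\|-\max_{j\le k}\|\theta_j-\theta_0\|
\ge\sqrt{v_n}-(C\sqrt k/n)^{1/2}.
\]
This is at least $\sqrt{v_n}/2$ if $k\le(nv_n/4C)^2$.
\end{proof}

\section{Limit of the parameter chain}\label{sec:limit}

Put $N=n/2$ and
\[
\iota(\theta,x)=\tfrac12\tr\big[(a^{-1}\dot a)^2\big](\theta,x),\qquad
\scr I=\int_0^1\iota(\theta,X_t)\dd t.
\]
Assumption \ref{ass:main} gives $c\le\iota\le C$. To first order, $N\scr I$ is the
information on $\theta$ in one set of anchors. Let $\mu_k=\binom{2k}{k}4^{-k}$.

\begin{thm}\label{thm:limit}
Suppose assumption \ref{ass:main} holds and consider the exact scheme. Let $\scr I$ be
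evaluated at the initial state. As $n\to\infty$, the finite-dimensional distributions of
\[
\big(\sqrt{N\scr I}\,(\theta_k-\theta_0)\big)_{k\ge0}
\]
converge to those of the centred Gaussian sequence $(U_k)$ with stationary increments and
\[
\EE U_k^2=4k\mu_k.
\]
As $m\to\infty$, the finite-dimensional distributions of
$\big((\frac{\pi}{16m})^{1/4}U_{\lfloor mt\rfloor}\big)_{t\ge0}$ converge to those of
standard fractional Brownian motion with Hurst index $1/4$.
\end{thm}

\begin{rem}
The limit involves none of $b$, $\sigma$, $L$, $q$ and $\pi_0$. Its first variances are
$2$, $3$ and $15/4$, and successive increments have correlation $-1/4$. The two limits are
taken one after the other. For $k$ growing with $n$ at a prescribed rate, theorem
\ref{thm:disp} gives the order of the displacement but not its law.
\end{rem}

\subsection{Proof of theorem \ref{thm:limit}}

Let $\xi_i=\sqrt n(X_i-X_{i-1})$ and $\EE_r=\EE[\,\cdot\mid\theta,\scr G_r]$. Let $\scr F_i$
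be generated by $\theta$ and by the path and the data up to time $i/n$. Sums over $i$ run
over the indices for which the summand is defined. A bounded number of terms at either
end never affects the limits below.

A \emph{local polynomial} $\varphi(\theta,x,\xi_1,\ldots,\xi_K)$ is a polynomial in a fixed
even number $K$ of increments, with coefficients that are bounded and Lipschitz in
$(\theta,x)$. We write $\varphi_i=\varphi(\theta,X_i,\xi_{i+1},\ldots,\xi_{i+K})$. In the
\emph{frozen model} at $(\theta,x)$ the $\xi_j$ are independent and $N(0,a(\theta,x))$.
Let $\bar\varphi(\theta,x)$ be the mean of $\varphi$ in this model, and let $\hat\varphi$ be
its conditional mean given $\xi_1+\xi_2,\ldots,\xi_{K-1}+\xi_K$. Call $\varphi$
\emph{centred} if it is an even function of $(\xi_1,\ldots,\xi_K)$ and $\bar\varphi=0$.
Then $\hat\varphi$ is a local polynomial, which is centred if $\varphi$ is.

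\begin{lemma}\label{lem:local}
For a local polynomial $\varphi$ the following hold uniformly in $i$.
\begin{enumerate}
\item $\EE[\varphi_i\mid\scr F_i]=\bar\varphi(\theta,X_i)+O(n^{-1/2})$. If $\varphi$ is
centred, then $\EE[\varphi_i\mid\scr F_i]=O(n^{-1})$.
\item For $i\equiv r$, the variable $\EE_r\varphi_i$ is $\scr F_{i+K}$-measurable and has
the same conditional mean given $\scr F_i$ as $\varphi_i$. Moreover
$\EE_r\varphi_i-\hat\varphi_i\to0$ in $L^p$ for every $p<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
See section \ref{sec:proof-local}.
\end{proof}

If $e_i$ is $\scr F_{i+K}$-measurable, the variables $e_i-\EE[e_i\mid\scr F_i]$ are
orthogonal at distance $K$ or more. Hence
\begin{equation}\label{eq:orth}
\Big\|\sum_i\big(e_i-\EE[e_i\mid\scr F_i]\big)\Big\|\le C\sqrt{Kn}\,\max_i\|e_i\|.
\end{equation}
With lemma \ref{lem:local} this gives the law of large numbers
\begin{equation}\label{eq:lln}
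N^{-1}\sum_{i\equiv r}\varphi_i\to\int_0^1\bar\varphi(\theta,X_t)\dd t\quad\text{in probability}.
\end{equation}
It also shows that $N^{-1/2}\sum_{i\equiv r}\varphi_i$ is bounded in $L^2$ for centred
$\varphi$.

Call such a sequence $(e_i)$ \emph{negligible} if $\max_i\|e_i\|\to0$ and
$\EE[e_i\mid\scr F_i]=O(n^{-1})$. Then $N^{-1/2}\sum e_i\to0$ in $L^2$ by \eqref{eq:orth}.
For centred $\varphi$, lemma \ref{lem:local} provides two negligible sequences. The first
is $\EE_r\varphi_i-\hat\varphi_i$, $i\equiv r$. The second is the error made when the base
point $X_{i+j}$ in $\varphi_{i+j}$ is replaced by $X_i$, for fixed $j\ge1$.

Put $A=a^{-1}\dot aa^{-1}$, $\Delta_i=(\xi_{i+1}+\xi_{i+2})/\sqrt2$ and
$\scr I_r=N^{-1}\sum_{i\equiv r,\,i\le n-2}\iota(\theta,X_i)$. Then $c\le\scr I_r\le C$, and
$\scr I_r\to\scr I$ in probability. For $l\ge0$ define
\[
Z_l^r=\frac1{2\sqrt N}\sum_{i\equiv r}
\Big(\Delta_i'A(\theta,X_i)\Delta_{i+2l}-\ind_{\{l=0\}}\tr(Aa)(\theta,X_i)\Big),
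\qquad Y_l^r=\frac{Z_l^r}{\sqrt{\scr I_r}},
\]
and extend both symmetrically to $l<0$. These statistics depend only on $\theta$ and the
anchors of parity $r$. For a symmetric, finitely supported sequence $\alpha$ on
$\mathbb Z$, write $Y^r(\alpha)=\sum_l\alpha_lY_l^r$, and similarly $Z^r(\alpha)$. Put
\[
|\alpha|^2=\sum_l\alpha_l^2,\qquad(R\alpha)_l=\tfrac14(\alpha_{l-1}+2\alpha_l+\alpha_{l+1}).
\]
The next lemma describes the effect of drawing the path.

\begin{lemma}\label{lem:path}
As $n\to\infty$,
\begin{equation}\label{eq:path}
\EE_r\exp\big(\mathrm iY^{1-r}(\alpha)\big)
-\exp\Big(\mathrm iY^r(R\alpha)-\tfrac12\big(|\alpha|^2-|R\alpha|^2\big)\Big)\to0
\end{equation}
in probability. Moreover, $Y^r(\alpha)$ converges in law to $N(0,|\alpha|^2)$.
\end{lemma}
\begin{proof}
After moving the base points back by one step,
$Z^{1-r}(\alpha)=N^{-1/2}\sum_{i\equiv r}\varphi_i+o_{L^2}(1)$ for a centred $\varphi$. In the
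frozen model the increments $\Delta_{i+1}$, given the anchors of parity $r$, are jointly
Gaussian with means $(\Delta_i+\Delta_{i+2})/2$ and non-random covariances. So the
conditional mean of $\Delta_{i+1}'A\Delta_{i+1+2l}$ is
\[
\tfrac14(\Delta_i+\Delta_{i+2})'A(\Delta_{i+2l}+\Delta_{i+2l+2})
\]
plus a function of $(\theta,x)$. That function is determined by the fact that $\hat\varphi$
is centred. Expanding the product and discarding negligible terms, we find
\[
N^{-1/2}\sum_{i\equiv r}\EE_r\varphi_i=Z^r(R\alpha)+o_{L^2}(1).
\]

We turn to the conditional variance. In the frozen model the centred terms
$\frac12\Delta_i'A\Delta_{i+2l}$, with $i\equiv r$ and $l\ge0$, are uncorrelated. Their
variance is $\iota$ for $l=0$ and $\iota/2$ for $l>0$. In that model $Z^r(\alpha)$ therefore
has limiting variance $\iota|\alpha|^2$, and the mean conditional variance of
$Z^{1-r}(\alpha)$ tends to $\iota(|\alpha|^2-|R\alpha|^2)$. In the true model the $\varphi_i$
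have a finite range of dependence given $\theta$ and $\scr G_r$. The conditional variance of
their normalised sum is
\[
N^{-1}\sum_{i,j\equiv r,\ |i-j|<K}\big(\EE_r[\varphi_i\varphi_j]-\EE_r\varphi_i\,\EE_r\varphi_j\big).
\]
Give $\varphi_i$ and $\varphi_j$ a common base point, at a cost $O(n^{-1/2})$ in $L^1$. Lemma
\ref{lem:local} then replaces each summand by its counterpart in the frozen model, which
is a local polynomial. By \eqref{eq:lln} the conditional variance converges in probability
to $\scr I(|\alpha|^2-|R\alpha|^2)$.

A sum of centred variables with a fixed range of dependence is asymptotically normal if
its variance converges and the sum of the third absolute moments tends to zero
\citep{ChenShao}. Since $N^{-3/2}\sum_i\EE_r|\varphi_i|^3\to0$ in $L^1$, this applies
conditionally and proves \eqref{eq:path}.

For the last claim, subtract from the summands of $Z^r(\alpha)$ their conditional means
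given $\scr F_i$. This changes $Z^r(\alpha)$ by $O(n^{-1/2})$ and makes distant summands
orthogonal. The first part of lemma \ref{lem:local}, applied to products of nearby
summands, then gives $\EE Z^r(\alpha)^2\to|\alpha|^2\EE\scr I$. So
$\limsup_n\|Y^r(\alpha)\|\le C|\alpha|$, with $C$ independent of $\alpha$. Taking
expectations in \eqref{eq:path} and iterating $j$ times yields
\[
\limsup_n\Big|\EE e^{\mathrm iY^r(\alpha)}-e^{-(|\alpha|^2-|R^j\alpha|^2)/2}\Big|\le C|R^j\alpha|.
\]
Finally $|R^j\alpha|\to0$, because $R$ multiplies Fourier transforms by $\cos^2(\omega/2)$.
\end{proof}

We now describe the effect of drawing the parameter. The proof applies Stein's identity to
a posterior distribution, an idea found in \cite{Woodroofe}.

\begin{lemma}\label{lem:par}
The conditional law of $Y_0^r$ given $\scr G_r$ converges weakly to $N(0,1)$, in
probability. Let $\theta^\circ$ be a new draw from the law of $\theta$ given $\scr G_r$, and
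let $Y_l^{r,\circ}$ be $Y_l^r$ evaluated at $\theta^\circ$. Then
\begin{equation}\label{eq:par}
Y_l^r-Y_l^{r,\circ}=\ind_{\{l=0\}}\sqrt{N\scr I}\,(\theta^\circ-\theta)+o_\PP(1).
\end{equation}
\end{lemma}
\begin{proof}
Derivatives in $\theta$ are now taken with the path and the data fixed. Since
$\tr(A\dot a)=2\iota$, the quantity $N^{-1/2}\dot Z_l^r+\ind_{\{l=0\}}\scr I_r$ is an average
of centred local polynomials. Hence
\begin{equation}\label{eq:Zdot}
N^{-1/2}\dot Z_l^r=-\ind_{\{l=0\}}\scr I_r+o_{L^2}(1).
\end{equation}
The second derivative of $Z_l^r$ is $O_\PP(\sqrt N)$ uniformly over $\Theta$, and the
derivative of $\scr I_r$ is bounded. By theorem \ref{thm:disp},
$\theta^\circ-\theta=O_\PP(N^{-1/2})$. Taylor's formula gives \eqref{eq:par}.

Let $\ell_i=\partial_\theta\log p_\theta(X_i,X_{i+1})$, so that $\EE[\ell_i\mid\scr F_i]=0$. By
lemma \ref{lem:density}, as $\eps\to0$ the ratio $\dot\gamma/\gamma$ converges to the Gaussian
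score $\frac12(\xi'A\xi-\tr(Aa))$, locally uniformly in $\xi$ and uniformly in $(\theta,x)$.
Its fourth moments are bounded. The difference between $\ell_i$ and the Gaussian score is
therefore negligible. Grouping the terms in pairs, we see that the score
$S_0=\dot\pi_0/\pi_0+\sum_i\ell_i$ satisfies
\[
N^{-1/2}S_0=N^{-1/2}\sum_{i\equiv r}\varphi_i+o_{L^2}(1),\qquad
\varphi=\tfrac12(\xi_1'A\xi_1+\xi_2'A\xi_2)-\tr(Aa).
\]
Here $\hat\varphi_i=\frac12(\Delta_i'A\Delta_i-\tr(Aa))$, so
\begin{equation}\label{eq:score}
N^{-1/2}\EE_rS_0=Z_0^r+o_{L^2}(1).
\end{equation}

Let $\psi\in C_b^1(\RR)$ have derivative $\psi_1$, and let $H$ be $\scr G_r$-measurable with
$|H|\le1$. Put $G=H\psi(Y_0^r)/\sqrt{N\scr I_r}$. Integration by parts in $\theta$ against the
joint density of $\theta$, the grid values and the data gives
$\EE\dot G=-\EE[GS_0]=-\EE[G\,\EE_rS_0]$. Inserting \eqref{eq:Zdot} and \eqref{eq:score}, we get
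\[
\EE\big[H\big(\psi_1(Y_0^r)-Y_0^r\psi(Y_0^r)\big)\big]\to0,\quad\text{uniformly in }H.
\]
Every bounded continuous $\chi$ with mean zero under $N(0,1)$ can be written as
$\chi(y)=\psi_1(y)-y\psi(y)$ with $\psi\in C_b^1(\RR)$; take
$\psi(y)=e^{y^2/2}\int_{-\infty}^y\chi(s)e^{-s^2/2}\dd s$. So $\EE[\chi(Y_0^r)\mid\scr G_r]\to0$
in $L^1$ for all such $\chi$, which is the first claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:limit}]
By stationarity, lemmas \ref{lem:path} and \ref{lem:par} apply to every update. Each update
changes $\scr I$ by $o_\PP(1)$, because it changes $\scr I_r$ by $O_\PP(N^{-1/2})$. Consider
the statistics $Y^r$ for the anchors of the $k$-th update, just before and just after the
parameter is drawn. By induction on $k$ their finite-dimensional distributions converge
jointly to those of a centred Gaussian Markov chain
$y^{(1)},\tilde y^{(1)},y^{(2)},\tilde y^{(2)},\ldots$ with the following properties.
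\begin{enumerate}
\item Each $y^{(k)}(\alpha)$ has variance $|\alpha|^2$. In particular $y_0^{(k)}$ is standard
normal and independent of the other entries of $y^{(k)}$.
\item $\tilde y^{(k)}$ is obtained from $y^{(k)}$ by replacing the entry at $0$ by a standard
normal variable independent of the past.
\item Given the past, $y^{(k+1)}(\alpha)$ has mean $\tilde y^{(k)}(R\alpha)$.
\end{enumerate}
By \eqref{eq:par}, the variables $\sqrt{N\scr I}(\theta_k-\theta_{k-1})$ converge jointly in
law to $\delta_k=y_0^{(k)}-\tilde y_0^{(k)}$. The first two properties give $\EE\delta_k^2=2$
and $\EE[\delta_k\tilde y^{(k)}(\alpha)]=-\alpha_0$.

Let $e$ be the indicator of $0\in\mathbb Z$, and let $\Pi$ be the operator that sets the entry
at $0$ to zero. For $j\ge1$, the conditional mean of $\delta_{k+j}$ given the chain up to
$\tilde y^{(k)}$ is $\tilde y^{(k)}(R(\Pi R)^{j-1}e)$. Hence
\[
\EE[\delta_k\delta_{k+j}]=-\big(R(\Pi R)^{j-1}e\big)_0.
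\]
Now $R$ is the kernel of a simple random walk observed at even times and divided by two. The
right-hand side is thus minus the probability that a simple random walk first returns to zero
at time $2j$. This probability is $\mu_{j-1}-\mu_j$ \citep[chapter III]{Feller}. So
$U_k=\delta_1+\cdots+\delta_k$ has stationary increments, and
\[
\EE U_{k+1}^2-\EE U_k^2=2-2(1-\mu_k)=2\mu_k.
\]
Since $(2k+2)\mu_{k+1}=(2k+1)\mu_k$, we obtain $\EE U_k^2=4k\mu_k$. By Stirling's formula this
is asymptotic to $4\sqrt{k/\pi}$. The covariances of the rescaled Gaussian process therefore
converge to $\frac12(\sqrt s+\sqrt t-\sqrt{|t-s|})$.
\end{proof}

\section{Proofs and Lemmas}\label{sec:proofs}

\subsection{Proof of lemma \ref{lem:density}}\label{sec:proof-density}

We use standard Malliavin calculus \citep[sections 2.1--2.3]{Nualart}; \cite{Gobet} treats the
score in the same way. The equation for $\Xi$ is uniformly elliptic. Its coefficients have
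bounded derivatives in $(\theta,x,\xi)$, and the derivatives that involve $\eps$ grow at most
polynomially in $\xi$. Consequently $\Xi_1$ and all its derivatives in $(\eps,\theta,x)$ are
bounded in every Malliavin--Sobolev norm, and the inverse of the Malliavin matrix of $\Xi_1$ has
bounded moments of all orders. These bounds are uniform in $(\eps,\theta,x)$. The integration by
parts formula then states the following. If $G$ is bounded in all these norms and $\beta$ is a
multi-index, there is a variable $H$, bounded in every $L^p$, such that
\[
\EE[\partial^\beta\psi(\Xi_1)G]=\EE[\psi(\Xi_1)H]\qquad\text{for all }\psi\in C_b^\infty.
\]
Take $\psi(\xi)=e^{\mathrm iz'\xi}$. It follows that the characteristic function of $\Xi_1$ and
all its derivatives in $(z,\eps,\theta,x)$ decay faster than any power of $|z|$, uniformly.
Fourier inversion gives the smoothness and decay of $\gamma$.

Next take $|\beta|=1$, and let $G$ be either $1$ or a component of a first derivative of $\Xi_1$
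in $(\eps,\theta,x)$. This expresses $\partial\gamma/\gamma$, evaluated at $\Xi_1$, as a finite sum
of terms $\pm\EE[H\mid\Xi_1]$. Jensen's inequality gives the moment bound. Positivity follows from
the Gaussian lower bound for uniformly elliptic equations with bounded Lipschitz coefficients
\citep[theorem 1.2]{MPZ}. \qed

\subsection{Proof of lemma \ref{lem:upper}}\label{sec:proof-upper}

Let $m=\lceil\sqrt k\rceil$. If $m>n/4$, the claim follows by taking $f=\tilde f$ constant.
Otherwise put $\delta=m/n$ and $\nu=\lfloor n/(4m)\rfloor\ge1/(8\delta)$. For $0\le j<\nu$ let
$i_j=4mj$ and
\[
\bar X_j^r=\frac1m\sum_{l=0}^{m-1}X_{i_j+r+2l},\qquad
D_j^r=\frac1m\sum_{l=0}^{m-1}\big(X_{i_j+r+2l+2m}-X_{i_j+r+2l}\big).
\]
Both are $\scr G_r$-measurable. For a bounded function $w$ on $[0,4\delta]$ put
$I_j(w)=\int_0^{4\delta}w(t)\dd X_{4j\delta+t}$. Then $D_j^r=I_j(w_r)$. Here $w_0$ is a step
function with values in $[0,1]$, integral $2\delta$ and jumps of size $1/m$ at even grid points,
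and $w_1$ is its shift by $1/n$. Hence
\begin{equation}\label{eq:w}
|w_1-w_0|_\infty\le1/m,\qquad\kappa:=\int w_0^2=\int w_1^2\in[\delta,2\delta].
\end{equation}

Let $s(\theta,x)=\tr(Ma(\theta,x))$. We claim that for bounded $v$ and $w$,
\begin{equation}\label{eq:bilinear}
\Big\|\frac1\nu\sum_j\Big(I_j(v)'MI_j(w)-s(\theta,X_{i_j})\int vw\Big)\Big\|
\le C|v|_\infty|w|_\infty\,\delta^{3/2}.
\end{equation}
Let $\tilde I_j(w)=\sigma(\theta,X_{i_j})\int_0^{4\delta}w(t)\dd W_{4j\delta+t}$. By the
Burkholder--Davis--Gundy inequality, $I_j(w)$ and $\tilde I_j(w)$ have $L^4$-norm at most
$C|w|_\infty\sqrt\delta$, and their difference has $L^4$-norm at most $C|w|_\infty\delta$. We may
therefore replace $I_j$ by $\tilde I_j$ in \eqref{eq:bilinear}. The summands then become
martingale differences with norm at most $C|v|_\infty|w|_\infty\delta$. As
$\nu^{-1/2}\le C\sqrt\delta$, the claim follows.

Extend $s(\cdot,x)$ from $\Theta$ to $\RR$ continuously, with slope one outside $\Theta$. The
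extension has slope at least one everywhere and is uniformly Lipschitz in $x$. Define $f_r$ as the
unique solution of
\[
\frac1\nu\sum_js(f_r,\bar X_j^r)=Q_r,\qquad Q_r=\frac1{\nu\kappa}\sum_j(D_j^r)'MD_j^r.
\]
Then
\begin{align*}
|f_0-\theta|&\le\Big|Q_0-\frac1\nu\sum_js(\theta,X_{i_j})\Big|+\frac C\nu\sum_j|\bar X_j^0-X_{i_j}|,\\
|f_1-f_0|&\le|Q_1-Q_0|+\frac C\nu\sum_j|\bar X_j^1-\bar X_j^0|.
\end{align*}
For the first line use \eqref{eq:bilinear} with $v=w=w_0$, together with
$\|\bar X_j^0-X_{i_j}\|\le C\sqrt\delta$. This gives $\|f_0-\theta\|\le C\sqrt\delta$.

For the second line use \eqref{eq:bilinear} with $v=w_1-w_0$ and $w=w_1+w_0$. Since $M$ is
symmetric and $\int vw=0$ by \eqref{eq:w}, we get $\|Q_1-Q_0\|\le C\sqrt\delta/m$. Furthermore,
$\bar X_j^1-\bar X_j^0$ is of the form $I_j(w)$ with $|w|_\infty\le1/m$. Hence
$\|f_1-f_0\|\le C\sqrt\delta/m$.

Projecting $f_0$ and $f_1$ onto the closure of $\Theta$ makes them bounded and preserves both
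estimates. We conclude that
\[
J_n(k)\le C\delta\,(1+k/m^2)\le C\sqrt k/n.\qquad\qed
\]

\subsection{Proof of lemma \ref{lem:local}}\label{sec:proof-local}

Given $\scr F_i$, with $X_i=x$, the next $K$ normalised increments and observations have density
\[
\prod_{j=1}^K\gamma(\eps,\theta,x_{j-1},\xi_j)\,q(v_j-Lx_j),\qquad x_j=x+\eps(\xi_1+\cdots+\xi_j),
\]
where $\eps=n^{-1/2}$. Denote this law by $P_\eps$ and its expectation by $E_\eps$. Under $P_0$ the
increments follow the frozen model and are independent of the observations.

By lemma \ref{lem:density}, the map $\eps\mapsto E_\eps\varphi$ has two uniformly bounded
derivatives. This gives the error $O(n^{-1/2})$. Replacing $W$ by $-W$ shows that
$\gamma(-\eps,\theta,x,-\xi)=\gamma(\eps,\theta,x,\xi)$. For centred $\varphi$ the map is therefore
even and vanishes at zero, so it is $O(\eps^2)$. This proves the first part.

For $i\equiv r$, both $X_i$ and $X_{i+K}$ are anchors. By the Markov property,
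$\EE_r\varphi_i=E_\eps[\varphi\mid\scr H]$, where $\scr H$ is generated by the pair sums of the
increments and by the $K$ observations. This proves the claims on measurability and on the
conditional mean.

By lemma \ref{lem:density} and $\int|\nabla q|<\infty$, the $\eps$-derivative of the density above
has bounded $L^1$-norm. So $P_\eps$ and $P_0$ are at total variation distance $O(\eps)$. Let $H$ be
$\scr H$-measurable with $|H|\le1$. Then $E_0[(\varphi-\hat\varphi)H]=0$. The Cauchy--Schwarz
inequality with respect to $|P_\eps-P_0|$ gives $|E_\eps[(\varphi-\hat\varphi)H]|=O(\sqrt\eps)$,
uniformly in $H$, $\theta$ and $x$. Thus $\EE_r\varphi_i-\hat\varphi_i\to0$ in $L^1$, uniformly in
$i$. All moments are bounded, so the convergence holds in every $L^p$ with $p<\infty$. \qed

\end{document}
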